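\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\eps}{\epsilon}

\title{Short proofs that combining expert advice\\ cannot preserve equalized odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Gunasekar, Lykouris, and Srebro proved that an online learner who competes with the best of several experts can be forced to violate \emph{equalized odds}, although every expert satisfies it. We give short, elementary proofs of both forms of their result. For learners who ignore group identity, one fixed balanced instance and two linear inequalities suffice. For learners who use group identity, we replace the adaptive adversary by a simple oblivious one. The conclusions also become stronger. In both forms the gap in false negative rates can be made arbitrarily close to $1$, and in the second this holds for all group proportions and any constant multiplicative slack in the regret.
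\end{abstract}

\section{Introduction}

Decisions about loans, advertisements, and treatments are made one person at a time, for populations that change. A designer who worries about discrimination may begin by auditing each available predictor. A common standard is \emph{equalized odds} \cite{HPS16}, under which neither the false negative rate nor the false positive rate may depend on the group. Since the most accurate predictor is not known in advance, the designer may then combine the audited predictors with a no-regret algorithm \cite{LW94,FS97}.

Blum, Gunasekar, Lykouris, and Srebro \cite{BGLS18} showed that this second step can undo the first, whichever no-regret algorithm is used. Their main impossibility result has two forms. Their Theorem~1 forces any gap $\alpha<3/8$ in false negative rates on a learner who ignores the groups, even when groups and labels are balanced. Their Theorem~2 forces any gap $\alpha<(0.49-0.99b)/(1-b)$ on an arbitrary learner, when one group has proportion $b<0.49$. The proofs involve an expert tuned to the regret guarantee, an adversary who tests the learner's probabilities against a threshold, and several pages of estimates. This paper asks:
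\begin{quote}
\centering
\emph{How little is needed to show that no-regret learning conflicts with equalized odds?}
\end{quote}

\subsection{Our contribution}

We prove both theorems in full. Each proof applies the regret guarantee once per expert, and the only concentration estimate is a variance bound.

\paragraph{Group-unaware algorithms.}
In Theorem~\ref{thm:unaware} we keep the label distributions and the two regret comparisons of \cite{BGLS18}, but change one expert. Their second expert errs with probability $1/4+\sqrt{\eps}$ on every example, where $\eps$ is the slack in the regret, so that the two experts nearly tie in the first phase. Ours is always right on positive examples and tosses a fair coin on negative ones. The near tie is then unnecessary, and the learner's false negatives are just her weights on the other expert. The instance has no parameters, and two inequalities with integer coefficients give a gap of $(2-6\eps)/5$. If the near tie is put back, the same argument gives any gap below $1$ (Remark~\ref{rem:sharp}).

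\paragraph{Group-aware algorithms.}
In Theorem~\ref{thm:aware} we keep the two constant experts of \cite{BGLS18}, but use a different instance. It opens with a short run of positive labels, which the learner must get right. Afterwards positive labels are rare, random, and confined to one group, and the learner cannot afford the false positives that it would take to catch them. The adversary never looks at the learner. The argument also dispenses with the assumptions that the groups have unequal sizes and that $\eps$ is small, and it gives any gap below $1$.

\subsection{Related work}

The closest work is \cite{BGLS18}, and we know of no other proof of its two theorems on equalized odds. We take from it the model, the plan of forcing a different expert in each of two phases, and the device of controlling the first phase through an alternative continuation (Lemma~\ref{lem:prefix}). Using random labels in place of an adaptive adversary is a standard technique for online lower bounds; see \cite{CL06}.

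Later work mostly changes the setting or the fairness notion; see the survey \cite{ZL20}. Bechavod et al.\ \cite{BLRWW19} and Sun et al.\ \cite{SRCV21} give algorithms for equal opportunity and approximate equalized odds, respectively, under stochastic arrivals. Blum and Lykouris \cite{BL20} prove a different impossibility, which concerns serving overlapping groups well rather than disjoint groups equally. Chzhen, Giraud, and Stoltz \cite{CGS21} use approachability to decide when learning objectives are compatible with constraints such as demographic parity and equal average payoffs. The paper \cite{BGLS18} also has results on \emph{equalized error rates}, including a positive one that Guzm\'an, Mehta, and Mortazavi \cite{GMM21} extend. We do not revisit that notion.

\section{Model}

We use the model of \cite{BGLS18} with two groups and binary labels.

\paragraph{Online learning protocol with group context.}
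A learner has a finite set $\F$ of experts and may know the horizon $T$. Each round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item A group $g(t)\in\{A,B\}$ is drawn independently of the past. It equals $A$ with probability $b$.
\item The learner chooses a distribution $p^t$ on $\F$, using the past, $g(t)$, and any private randomness. She is \emph{group-unaware} if she makes no use of current or past groups.
\item The adversary's label $y(t)\in\{+,-\}$ and the experts' scores $\hat y_f^t\in[0,1]$ are revealed. A score is a probability of predicting $+$, and the loss $\ell_f^t$ is the probability of error: $1-\hat y_f^t$ on a positive example and $\hat y_f^t$ on a negative one. The learner's loss is $\sum_f p_f^t\ell_f^t$.
\end{enumerate}
All our adversaries are \emph{oblivious}: they draw $y(t)$ with fresh randomness from a distribution that depends only on $t$, $T$, and $g(t)$. Hence the pairs $(g(t),y(t))$ are independent across rounds, and $y(t)$ is independent of $p^t$ given $g(t)$. For a group-unaware learner, the whole pair $(g(t),y(t))$ is independent of $p^t$.

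\paragraph{Group fairness in online learning.}
Let $N_g$ be the number of positive examples in group $g$, and let $X_g$ be the learner's total loss on them. Her false negative rate is $\FNR(g)=X_g/N_g$; if $N_g=0$, give it any value in $[0,1]$. False positive rates, and the rates of an expert, are defined in the same way.

\begin{definition}
An expert is \textbf{fair in isolation} if on every sequence its false negative rates on the two groups agree, and so do its false positive rates (whenever both groups have examples with the relevant label).
\end{definition}

\begin{definition}
A learner who combines such experts is \textbf{$\alpha$-unfair in composition} with respect to false negative rate if some adversary achieves $\E[\min(N_A,N_B)]=\Omega(T)$ and, for all large $T$,
\[
\bigl|\E[\FNR(A)]-\E[\FNR(B)]\bigr|>\alpha .
\]
\end{definition}

\paragraph{Regret notions.}
Let $\hat L_m$ and $L_m(f)$ be the \emph{expected} total losses of the learner and of expert $f$ in the first $m$ rounds. The learner has \emph{vanishing $\eps$-approximate regret} if, against every adversary,
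\begin{equation}\label{eq:regret}
\hat L_T\le(1+\eps)L_T(f)+o(T)\qquad\text{for all } f\in\F .
\end{equation}
A no-regret learner satisfies this for every $\eps\ge0$. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

\section{Impossibility results for equalized odds}

Every instance below uses $\F=\{h_n,h_\beta\}$ for some $\beta\in(0,1]$. The expert $h_n$ always scores $0$, so it loses $1$ on positive examples and $0$ on negative ones. The expert $h_\beta$ scores $1$ on positive examples and $\beta$ on negative ones, so it loses $0$ and $\beta$, respectively. In particular, $h_p=h_1$ is the expert that always predicts $+$. These losses depend on the label alone, so the experts are fair in isolation. On a positive example, the learner's loss is exactly $p^t_{h_n}$.

We need two routine facts. The first is that the regret guarantee also applies to a prefix.

\begin{lemma}\label{lem:prefix}
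For these experts, \eqref{eq:regret} implies $\hat L_m\le(1+\eps)L_m(f)+o(T)$ for each $f\in\F$ and each deterministic $m=m(T)\le T$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:regret} to the adversary who, after round $m$, switches to always giving the label on which $f$ has zero loss. The first $m$ rounds are unchanged, and the learner's later losses are nonnegative.
\end{proof}

The second is that we may replace $N_g$ by its mean $\mu_g=\E[N_g]$.

\begin{lemma}\label{lem:ratio}
If an oblivious adversary has $\mu_A,\mu_B=\Omega(T)$, then $\E[\min(N_A,N_B)]=\Omega(T)$ and $\E[\FNR(g)]=\E[X_g]/\mu_g+o(1)$ for both groups.
\end{lemma}
\begin{proof}
As a sum of $T$ independent indicators, $N_g$ has variance at most $T$, so $\E|N_g-\mu_g|\le\sqrt T$. Hence $\E[\min(N_A,N_B)]\ge\min(\mu_A,\mu_B)-2\sqrt T$. Since $X_g=\FNR(g)N_g$ and $\FNR(g)\in[0,1]$,
\[
\bigl|\E[X_g]-\mu_g\E[\FNR(g)]\bigr|=\bigl|\E[\FNR(g)(N_g-\mu_g)]\bigr|\le\sqrt T.\qedhere
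\]
\end{proof}

\subsection{Group-unaware algorithms}

The following statement contains Theorem~1 of \cite{BGLS18}.

\begin{theorem}\label{thm:unaware}
Let $\F=\{h_n,h_{1/2}\}$ and $0\le\eps\le1/50$. Every group-unaware learner with vanishing $\eps$-approximate regret is $\alpha$-unfair in composition with respect to false negative rate, for all $\alpha\le3/8$. One oblivious adversary works for all such learners, and under it:
\begin{itemize}
\item each group arrives with probability $1/2$;
\item each group has, in expectation, $T/4$ positive and $T/4$ negative examples;
\item $\E[\FNR(A)]-\E[\FNR(B)]\ge(2-6\eps)/5-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $b=1/2$, and use two phases of $T/2$ rounds.\footnote{If $T$ is odd, add a last round whose label is a fair coin. This keeps the balance and changes each total by at most $1$.} Labels in group $A$ are fair coins throughout. Labels in group $B$ are negative in Phase~I and positive in Phase~II. This gives the first two properties. The expected losses per round are:
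\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\Pr[y(t)=+]$ & loss of $h_n$ & loss of $h_{1/2}$\\
\midrule
Phase I & $1/4$ & $2/8$ & $3/8$\\
Phase II & $3/4$ & $6/8$ & $1/8$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Weight on the worse expert.}
Let $u$ be the average of $\E[p^t_{h_{1/2}}]$ over Phase~I, and let $v$ be the average of $\E[p^t_{h_n}]$ over Phase~II. Since $p^t$ is independent of $(g(t),y(t))$, the learner's average expected loss is $(2+u)/8$ in Phase~I and $(1+5v)/8$ in Phase~II. Compare her with $h_n$ on Phase~I (Lemma~\ref{lem:prefix}) and with $h_{1/2}$ on the whole sequence:
\[
2+u\le2(1+\eps)+o(1),\qquad (2+u)+(1+5v)\le4(1+\eps)+o(1).
\]
Adding four times the first inequality to the second gives $5(u+v)\le1+12\eps+o(1)$.

\paragraph{Gap in false negative rates.}
The same independence gives $\E[X_A]=(1-u+v)T/8$ and $\E[X_B]=vT/4$. By Lemma~\ref{lem:ratio} with $\mu_A=\mu_B=T/4$,
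\[
\E[\FNR(A)]-\E[\FNR(B)]=\frac{1-u-v}{2}+o(1)\ge\frac{2-6\eps}{5}-o(1).
\]
For $\eps\le1/50$ we have $(2-6\eps)/5\ge0.376>3/8$.
\end{proof}

\begin{remark}[Any gap below $1$]\label{rem:sharp}
Other numbers in the same proof give the largest possible range of $\alpha$. Fix $\delta\in(0,1/4)$ and $\eps\le\delta^3$. Make labels in $A$ positive with probability $1-\delta$ in Phase~I and $\delta$ in Phase~II, and leave $B$ unchanged. The instance is still balanced. Put $\rho=(1-\delta)/2$ and use $h_\beta$ with $\beta=(\rho+\delta^2)/(1-\rho)<1$. The expected losses of $(h_n,h_\beta)$ per round become $(\rho,\rho+\delta^2)$ in Phase~I and $(\rho+\delta,\beta\rho)$ in Phase~II. The two comparisons now read
\[
\delta^2u\le\eps\rho+o(1),\qquad (\rho+\delta-\beta\rho)v-\delta^2(1-u)\le\eps\beta+o(1).
\]
The coefficient of $v$ is at least $\delta$, so $u\le\delta+o(1)$ and $v\le2\delta+o(1)$. The gap is therefore $(1-\delta)(1-u-v)+o(1)\ge1-4\delta-o(1)$.
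\end{remark}

\subsection{Group-aware algorithms}

Now the learner may use the groups freely. The next statement contains Theorem~2 of \cite{BGLS18}, which is the case where $b<0.49$, $\alpha<(0.49-0.99b)/(1-b)$, and $\eps$ is sufficiently small.

\begin{theorem}\label{thm:aware}
Let $\F=\{h_n,h_p\}$, $b\in(0,1)$, $\alpha<1$, and $\eps\ge0$. Every learner with vanishing $\eps$-approximate regret is $\alpha$-unfair in composition with respect to false negative rate. One oblivious adversary works for all such learners.
\end{theorem}

\begin{proof}
Fix a small $\delta\in(0,1/2]$. There are again two phases.
\begin{enumerate}
\item Phase~I consists of the first $m=\lceil\delta^2T\rceil$ rounds. Every label is positive.
\item In Phase~II, labels in $B$ are negative, and each label in $A$ is positive with probability $\delta$.
\end{enumerate}
We have $\mu_A\ge b\delta T$ and $\mu_B=(1-b)m$, so Lemma~\ref{lem:ratio} applies.

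\paragraph{False negative rate of $B$.}
The expert $h_p$ is perfect in Phase~I, so $\hat L_m=o(T)$ by Lemma~\ref{lem:prefix}. All positive examples of $B$ lie in this phase. Hence $\E[X_B]=o(T)$ and $\E[\FNR(B)]=o(1)$.

\paragraph{False negative rate of $A$.}
Let $W=\E\bigl[\sum_{t>m:\,g(t)=A}p^t_{h_p}\bigr]$ be the expected number of positive predictions on $A$ in Phase~II. Given the group, the label is independent of $p^t$. So these predictions yield, in expectation, $\delta W$ true positives and $(1-\delta)W$ false positives. On the other hand, $L_T(h_n)\le m+\delta T\le2\delta T$ for large $T$. By \eqref{eq:regret},
\[
W/2\le(1-\delta)W\le\hat L_T\le2(1+\eps)\delta T+o(T).
\]
The expected number of true positives in $A$ over both phases is therefore
\[
\mu_A-\E[X_A]\le m+\delta W\le(5+4\eps)\delta^2T+o(T).
\]
Dividing by $\mu_A\ge b\delta T$ gives $\E[\FNR(A)]\ge1-(5+4\eps)\delta/b-o(1)$. It remains to choose $\delta$ so that $(5+4\eps)\delta/b<1-\alpha$.
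\end{proof}

\begin{remark}[Frequency of positive labels]\label{rem:c}
The construction in \cite{BGLS18} guarantees that, in expectation, a fraction at least $c=1/101^2$ of each group is positive. Ours does the same with $\delta=1/101$. Giving the role of $A$ to the larger group, we then obtain a gap of at least $1-18/101-o(1)$, which exceeds $0.8$ for large $T$. This holds for all group proportions and all $\eps\le1$.
\end{remark}

\section{Discussion}

Both proofs rest on one observation. A regret guarantee constrains \emph{when} the learner follows each expert, while a group's false negative rate depends only on the rounds in which its positive examples arrive. Fairness of the experts does nothing to align these rounds across groups.

Blum et al.\ ask whether group-aware learners can be fair in composition for some group proportions $b$ and some lower bounds $c$ on the fraction of positive labels. By Remark~\ref{rem:c}, no value of $b$, including $b=1/2$, permits this when $c$ is small. Our group-aware instance relies on rare positive labels, however, and we do not determine the smallest achievable gap as a function of $b$ and $c$.

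\end{document}
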